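# The Limits of Data Averaging for Large Scale Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Data averaging reduces $N$ observations to $k$ group means. For the linear model with $p$ standard normal covariates, Wang et al. [2023] obtained a mean squared error of order $p^2/(N\log p)$ from $2p$ means, and asked about generalized linear models. We answer this question for logistic regression when the coefficient vector is bounded, $N$ is at most polynomial in $p$, and the covariate density is only known to be within a factor $1\pm\eta$ of the standard normal density, $\eta\le1/2$. We consider groupings which ignore the responses and learn $O(\log p)$ bits about each observation through polynomially many queries. For $4p+1\le k\le N$, the minimax risk over all such groupings and all estimators has order
$$\min\left\{\frac pk,\ \eta^2+\frac{p^2}{N\log p}\right\}.$$
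Thus for fixed $\eta>0$, $k$ exact averages give no better rate than $k$ uniformly sampled observations, and no estimator based on the averages of Wang et al. is uniformly consistent. Some restriction on the grouping is necessary: a grouping found by exhaustive search over the whole design removes the term $\eta^2$.

## 1 Introduction

Logistic regression is the standard model for binary responses. Let $\{Z_i,y_i\}_{i=1}^N$ be i.i.d. with $Z_i\in\mathbb R^p$, and write $X_i=(1,Z_i^\top)^\top$. The model is
$$\mathrm P(y_i=1\mid Z_i)=\mu(X_i^\top\beta),\qquad \mu(t)=1/(1+e^{-t}).\tag{1}$$
When $N$ is very large, one would like to replace the data by a small summary.

Wang et al. [2023] proposed such a summary for the linear model. For $j=1,\dots,p$, their algorithm takes, among the observations not yet used, the $N/(2p)$ with the smallest $j$th covariate and the $N/(2p)$ with the largest, and averages each of these groups. For standard normal covariates and $N$ somewhat larger than $p^3$, least squares on the $2p$ averages has error of order $p^2/(N\log p)$. A uniform sample of $2p$ observations has error of constant order. They left generalized linear models for future research.

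Averages do not satisfy a nonlinear model. This is the classical ecological bias; see Richardson et al. [1987]. Li and Yang [2022] fit generalized linear models to group means, control the bias through the diameter of the groups, and reduce it by using the responses. However, the bias of one estimator does not show that information has been lost. If the covariate law is known, the relation between $\beta$ and $\mathrm E(X_1y_1)$ can be inverted, as in Brillinger [1982]. The groups can also be designed, as in the work of Javanmard et al. [2024], where the analyst keeps the individual covariates.

The closest lower bounds we know are those of Daniely and Feldman [2019] and Dagan and Feldman [2020]. They show that linear classifiers are hard to learn from statistical queries which do not adapt to the responses. Statistical queries are answered only up to a tolerance. A group average is an exact real vector, and it reveals a whole observation when the group is a singleton. Hence those bounds do not determine what $k$ averages are worth.

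In this paper, we determine this up to constants. For a broad class of groupings, a smooth change of the covariate law in one hidden plane makes an average of any size no more informative than a bounded number of observations. We also construct groupings which attain the lower bounds. Table 1 summarizes the results.

**Table 1:** Worst-case mean squared error of the best estimator under Assumption 1. The second row assumes $N\ge p^2$, and the others assume $k\ge4p+1$.

| Grouping | Reduced sample size | Risk |
|---|---|---|
| Uniform sampling | $k$ | $O(p/k)$ |
| Wang et al. [2023] | $2p$ | at least $c\eta^2-o(1)$ |
| Best query rule (Definition 1) | $k$ | $\asymp\min\{p/k,\ \eta^2+p^2/(N\log p)\}$ |
| Best response-blind rule | $k$ | $\asymp\min\{p/k,\ p^2/(N\log p)\}$ |

Section 2 gives the lower bounds, Section 3 gives the matching constructions, and Section 4 concludes. All proofs are in Section 5.

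We end this section with notation and assumptions. Let $\gamma$ denote the standard normal law in any dimension. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\kappa$ for the $L^\kappa$ norm of a function or random variable.

A *response-blind rule* maps $\mathbf Z=(Z_1,\dots,Z_N)^\top$ and an independent random seed to disjoint sets $\mathscr I_1,\dots,\mathscr I_k\subset\{1,\dots,N\}$. The sets may have any sizes and need not cover the sample. An *estimator* is any measurable function of the seed, the group sizes and the exact group averages $(\bar Z_j,\bar y_j)$. Its *risk* is the supremum of $\mathrm E\|\hat\beta-\beta\|^2$ over all $(f,\beta)$ allowed by the following assumption.

**Assumption 1** *Model (1) holds with $\|\beta\|\le2$. The law of $Z_1$ has an unknown density $f$ with respect to $\gamma$, where $|f-1|\le\eta\le1/2$. For a fixed $A\ge2$, we have $k\le N\le p^A$, and $p$ is sufficiently large in terms of $A$.*

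Unless indicated otherwise, the positive constants $c,C$ depend only on $A$.

## 2 Risk bounds for estimators based on averages

The first bound holds for every response-blind rule, even if the covariate law is known.

**Theorem 1** *Suppose Assumption 1 holds. For every response-blind rule, every estimator has risk at least*
$$c\min\left\{1,\ \frac pk,\ \frac{p^2}{N\log p}\right\}.$$

The last term is the rate of Wang et al. [2023]. Our main result shows that it is out of reach for a large class of rules.

**Definition 1** *A query rule is a response-blind rule which accesses $\mathbf Z$ through at most $p^A$ successive queries. A query selects an index $i$ and a measurable function on $\mathbb R^p$ with at most $p^A$ values, and returns its value at $Z_i$. The cell of $i$ is the set of values of $Z_i$ consistent with the answers so far. An index may be queried only while its cell has $\gamma$-measure at least $p^{-A}$. The queries and the final groups may depend arbitrarily on the seed and the preceding answers.*

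This class contains every rule which assigns each observation to one of at most $p^A$ labels using its own covariates and the seed. Examples are fixed partitions, randomly rotated partitions and randomized assignments. The class also permits adaptive searches for sample quantiles.

**Theorem 2** *Suppose Assumption 1 holds. For every query rule, every estimator has risk at least*
$$c\min\left\{\eta^2,\ \frac pk\right\}.$$
*This remains true if the estimator also sees the answers to all queries.*

The bound does not improve with $N$ in the range $N\le p^A$. The algorithm of Wang et al. [2023] agrees with a query rule with probability tending to one under the laws used in the proof. This gives the following consequence.

**Corollary 1** *Suppose Assumption 1 holds, $N\ge p^2$ and $N/(2p)$ is an integer. As $p\to\infty$, every estimator based on the $2p$ averages of Wang et al. [2023] has risk at least $c\eta^2-o(1)$.*

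The proof of Theorem 2 has two ingredients. First, we move $\beta$ and $f$ together within a random plane, so that all low order moments of $(Z_1,y_1)$ stay fixed. This follows the hidden direction construction of Diakonikolas et al. [2017].

Second, a sum is unchanged when two of its terms are replaced by two others with the same total. We show that the score of our family is, up to a negligible error, produced by such replacements, whatever the cells are. It follows that a function of a group sum can correlate with the score only through its second order Hoeffding terms. A related comparison of functions of sums with additive functions appears in Johnson and Barron [2004].

## 3 An estimator via randomized averaging

### 3.1 Methodology

Write $x=(1,z^\top)^\top$ and $\mu_b(z)=\mu(x^\top b)$. Define
$$V(b)=\int x\mu_b\,d\gamma,\qquad V^-(w)\in\arg\min_{\|b\|\le2}\|w-V(b)\|.$$
We estimate $V(\beta)$ from group sums and then apply $V^-$. The first half of the sample gives a pilot estimator. The second half uses extreme coordinates, as Wang et al. [2023] do, to gain a factor $\log p$.

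For the first half, let
$$a_1(z)=x\,\mathbf 1\{\|z\|^2\le4p\},\qquad K_1=3p.$$
For the second half, let $\xi\sim\mathcal N(0,1)$ and choose $\tau$ with $\mathrm P(|\xi|>\tau)=p^{-1/2}$. Put $h(t)=\alpha\,\mathrm{sign}(t)\mathbf 1\{|t|>\tau\}$, where $\alpha$ is determined by $\mathrm E\,\xi h(\xi)=1$. Then $\alpha\le\sqrt p/\tau$ and $\tau^2\ge c\log p$. Draw a Haar orthogonal matrix $\mathbf O$ with columns $o_j$ as part of the seed. Let $a_2(z)=(h(o_j^\top z))_{j=1}^p$ if this vector has at most $2\sqrt p$ nonzero entries, and let $a_2(z)=0$ otherwise. Put $K_2=2\alpha\sqrt p$. The absolute values of the entries of $a_s(z)$ sum to at most $K_s$.

Let $V_s(b)=\int a_s\mu_b\,d\gamma$, and let $\mathscr H_1,\mathscr H_2$ be fixed disjoint index sets of size $n=\lfloor N/2\rfloor$.

> **Algorithm 1: Randomized data averaging**
>
> **Input:** the observations and weights $\omega_i\in[0,2]$.
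>
> 1. For $s=1,2$, independently assign each $i\in\mathscr H_s$ to the group $(s,j,\mathrm{sign}\,a_{s,j}(Z_i))$ with probability $\omega_i|a_{s,j}(Z_i)|/(2K_s)$. Discard it with the remaining probability.
> 2. Let $Y_{s,j,\pm}$ be the sum of the responses in group $(s,j,\pm)$. Set $\hat V_{s,j}=2K_s(Y_{s,j,+}-Y_{s,j,-})/n$.
> 3. Set $\tilde\beta=V^-(\hat V_1)$.
> 4. Let $\hat V$ have the intercept coordinate of $\hat V_1$ and remaining coordinates $\int z\mu_{\tilde\beta}\,d\gamma+\mathbf O\{\hat V_2-V_2(\tilde\beta)\}$.
>
> **Output:** $\hat\beta=V^-(\hat V)$.

The intercept coordinate of $a_1$ is never negative, so there are $4p+1$ groups. Step 1 is the usual unbiased random rounding of a vector to a signed coordinate vector.

The *plain* version takes $\omega_i=1$ and is a query rule. The *calibrated* version chooses the weights in each half separately to minimize
$$\sup_{\|b\|\le2}\Big\|\frac1n\sum_{i\in\mathscr H_s}\omega_ia_s(Z_i)\mu_b(Z_i)-V_s(b)\Big\|.\tag{2}$$
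This is calibration in the spirit of Deville and Särndal [1992]. It uses neither $f$ nor the responses.

### 3.2 Asymptotic results

**Theorem 3** *Suppose Assumption 1 holds. The plain version of Algorithm 1 has risk at most $C\{\eta^2+p^2/(N\log p)\}$. The calibrated version has risk at most $Cp^2/(N\log p)$.*

Together with uniform sampling, these constructions match the lower bounds.

**Theorem 4** *Suppose Assumption 1 holds and $k\ge4p+1$. Up to factors depending only on $A$, the smallest risk over all query rules and estimators is*
$$\min\left\{\frac pk,\ \eta^2+\frac{p^2}{N\log p}\right\},$$
*and the smallest risk over all response-blind rules and estimators is $\min\{p/k,\ p^2/(N\log p)\}$.*

**Remark 1** The term $\eta^2$ is caused by the nonlinear link. In the linear model with fixed noise variance, apply the plain signed sums defining $\hat V_1$ also to the $X_i^\top$, obtaining a matrix $\hat{\mathbf M}$. Its mean has smallest eigenvalue at least $1/3$, and its mean squared Frobenius error is $O(p^3/N)$. Also $\mathrm E\|\hat V_1-\hat{\mathbf M}\beta\|^2=O(p^2/N)$. Hence, if $N/p^3\to\infty$, then $\hat{\mathbf M}^{-1}\hat V_1$ has squared error $O_P(p^2/N)$ for every $\eta\le1/2$.

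**Remark 2** Theorem 3 concerns the information in the averages. We make no claim about computing time, and we know no efficient way to minimize (2).

## 4 Conclusion

Under Assumption 1 and for $k\ge4p+1$, a query rule can improve on the rate of uniform sampling only if the covariate density is known to relative accuracy $o(\sqrt{p/k})$. Calibration against the whole design recovers the rate of the linear model. Whether a polynomial time response-blind rule can do so remains open. Theorem 2 does not cover Lloyd's $k$-means algorithm or groupings which use the responses, and our results do not cover superpolynomial $N$.

## 5 Supplementary Material: proofs

### 5.1 Preliminaries

We may assume that all estimators take values in the ball of radius 2.

**The van Trees inequality** [Gill and Levit, 1995]. Let $\theta\in[-b,b]^d$ have independent coordinates with density $b^{-1}\cos^2(\pi t/(2b))$. Let $S_l$ be the score of the full data for $\theta_l$. For a statistic $T$, put $I_l=\mathrm E\{\mathrm E(S_l\mid T,\theta)^2\}$. Every bounded $\hat\theta(T)$ satisfies
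$$\mathrm E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\sum_lI_l+d\pi^2/b^2}.\tag{3}$$
The model may depend on further randomness which is independent of $\theta$ and included in $T$.

**The Hoeffding decomposition** [Efron and Stein, 1981]. Let $W_i$ be independent, and let $F$ be a function of $\sum_iW_i$ with mean 0 and variance 1. Put
$$g_i=\mathrm E(F\mid W_i),\qquad F_{ii'}=\mathrm E(F\mid W_i,W_{i'}),\qquad D_{ii'}=F_{ii'}-g_i-g_{i'}.$$
Then $F_{ii'}$ is a function of $W_i+W_{i'}$, and
$$\sum_i\|g_i\|_2^2+\sum_{i<i'}\|D_{ii'}\|_2^2\le1.\tag{4}$$
For centered $S$, the norm $\|\mathrm E(S\mid\sum_iW_i)\|_2$ is the supremum of $\mathrm E(SF)$ over such $F$.

**Hermite expansions** [Janson, 1997, Chapters 4 and 5]. The degree $\ell$ Hermite subspace $\mathcal H_\ell$ of $L^2(\gamma)$ is identified with the symmetric $\ell$-tensors. A linear contraction $B$ acts on it as $B^{\otimes\ell}$. When $B$ is an orthogonal projection, this action is conditional expectation given $Bz$. Hypercontractivity gives $\|g\|_\kappa\le(\kappa-1)^{\ell/2}\|g\|_2$ for $g\in\mathcal H_\ell$ and $\kappa\ge2$.

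For a $d\times p$ matrix $U$ with orthonormal rows, let $\epsilon_{U,m}(\phi)$ be the $L^2$ norm of the part of $\mathrm E_\gamma(\phi\mid Uz)$ of degree greater than $m$. If $g$ is orthogonal to the polynomials of degree at most $m$, then
$$\Big|\int g(Uz)\phi(z)\,d\gamma\Big|\le\|g\|_2\,\epsilon_{U,m}(\phi).\tag{5}$$
The first lemma is a version of a standard estimate for hidden directions.

**Lemma 1** *If $U$ is Haar distributed and $\phi\in L^2(\gamma)$ is fixed, then $\mathrm E\,\epsilon_{U,m}(\phi)^2\le C_{d,m}\,p^{-(m+1)/2}\|\phi\|_2^2$.*

*Proof.* Let $B=U^\top U$, and let $B'$ be an independent copy. For $\ell>m$ we have $B^{\otimes\ell}\le B^{\otimes(m+1)}\otimes I$ in the Loewner order. Moreover,
$$\|\mathrm EB^{\otimes(m+1)}\|^2\le\|\mathrm EB^{\otimes(m+1)}\|_F^2=\mathrm E(\mathrm{tr}\,BB')^{m+1}\le C_{d,m}\,p^{-(m+1)},$$
because $\mathrm{tr}\,BB'$ is a sum of $d^2$ squared inner products of independent uniform unit vectors. Sum over the Hermite components of $\phi$. ∎

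The next lemma supplies the replacements which preserve a sum. Let $\xi,\xi'\in\mathbb R^3$ be independent standard normal vectors. Let $P_1$ be the orthogonal projection onto the functions of $(\xi,\xi')$ which, for fixed $\xi$, are polynomials of degree at most $m$ in $\xi'$. Define $P_2$ by exchanging $\xi$ and $\xi'$. Define $P_3$ in the same way, with $\xi+\xi'$ fixed and polynomials in $\xi-\xi'$.

**Lemma 2** *There is an absolute constant $\kappa_0>2$ with the following property. For every $m$ there is $m_0\ge m$ such that, whenever $\nu(\xi)\in L^{\kappa_0}$ is orthogonal to the polynomials of degree at most $m_0$, some $\Psi(\xi,\xi')$ satisfies*
$$P_1\Psi=\nu,\qquad P_2\Psi=P_3\Psi=0,\qquad\|\Psi\|_{\kappa_0}\le C_m\|\nu\|_{\kappa_0}.$$

*Proof.* Each $P_a$ preserves every $\mathcal H_\ell$. Let $B_a$ be the map on $\mathbb R^6$ which halves the polynomial variable of $P_a$ and fixes the orthogonal variable. Its action multiplies a Hermite component of degree $j$ in the former variable by $2^{-j}$. On $\mathcal H_\ell$, the projection $P_a$ is therefore the product of $B_a^{\otimes\ell}$ and a commuting operator of norm at most $2^m$.

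The fixed spaces of distinct $B_a$ meet only in 0, so $\rho=\max_{a\ne b}\|B_aB_b\|<1$. Consequently $\|P_aP_b\|\le4^m\rho^\ell$ on $\mathcal H_\ell$ for $a\ne b$. Choose $m_0\ge m$ with $4^m\rho^{m_0}\le1/4$.

Let $\nu_\ell=P_1\nu_\ell$ be the component of $\nu$ of degree $\ell>m_0$. We seek $\Psi_\ell=\nu_\ell+v_1+v_2+v_3$ with $v_a\in P_a\mathcal H_\ell$. The required identities are
$$v_a+\sum_{b\ne a}P_aP_bv_b=t_a,\qquad t_1=0,\quad t_2=-P_2\nu_\ell,\quad t_3=-P_3\nu_\ell.$$
A Neumann series solves them with $\max_a\|v_a\|_2\le2\cdot4^m\rho^\ell\|\nu\|_2$. Choose $\kappa_0>2$ with $\rho\sqrt{\kappa_0-1}<1$. By hypercontractivity, these corrections are summable over $\ell$ in $L^{\kappa_0}$. Add their sum to $\nu$. ∎

### 5.2 Proof of Theorem 1

Take $f=1$ and $\beta=(0,\theta^\top)^\top$, with $d=p$ and $b=p^{-1/2}$ in (3). Reveal $\mathbf Z$ and the seed, and condition on them and on $\theta$.

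Fix a nonempty group $\mathscr I$ with response sum $Y$. Write $\mu_i=\mathrm Ey_i$, $w_i=\mu_i(1-\mu_i)$ and $w_+=\sum_{\mathscr I}w_i$. For a standardized $F(Y)$, the Hoeffding terms have the form
$$g_i=d_i(y_i-\mu_i),\qquad D_{ii'}=d_{ii'}(y_i-\mu_i)(y_{i'}-\mu_{i'}).$$
The function $F_{ii'}$ takes the same value at $(1,0)$ and $(0,1)$. Hence $d_i-d_{i'}=(\mu_{i'}-\mu_i)d_{ii'}$. With $\bar d=\sum w_id_i/w_+$, inequality (4) gives
$$w_+\bar d^2\le1,\qquad w_+\sum_iw_i(d_i-\bar d)^2=\sum_{i<i'}w_iw_{i'}(d_i-d_{i'})^2\le1.$$
Therefore $\{\mathrm E(y_i-\mu_i)F\}^2=w_i^2d_i^2\le3w_i/w_+$. Taking the supremum over $F$ for each $i$, we obtain
$$\sum_{i\in\mathscr I}\mathrm E\{\mathrm E(y_i-\mu_i\mid Y)^2\}\le3.$$

The score is $\sum_iZ_i(y_i-\mu_i)$, and the groups are conditionally independent. Thus $\sum_lI_l\le3\,\mathrm E\sum_j\|\mathbf Z_{\mathscr I_j}\|^2$, where $\mathbf Z_{\mathscr I}$ consists of the rows in $\mathscr I$. For a fixed set of size $r$,
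$$\mathrm P(\|\mathbf Z_{\mathscr I}\|>\sqrt p+\sqrt r+t)\le e^{-t^2/2}.$$
A union bound gives $\mathrm E\max_{\mathscr I}\|\mathbf Z_{\mathscr I}\|^2/(p+|\mathscr I|\log N)\le C$. Hence $\sum_lI_l\le C(kp+N\log p)$, and (3) completes the proof. ∎

### 5.3 Proof of Theorem 2

Assume $\eta>0$, and fix the seed. Put $M=p^{5A}$ and fix an absolute constant $\kappa\in(2,\kappa_0)$. The integer $m$ is chosen in Step 3 in terms of $A$ and $\kappa$ only. Let $m_0$ be as in Lemma 2.

**Step 1: a family with constant moments.** Let $s,t$ be independent standard normal variables. We construct $H_\delta(s,t)$ such that, for all polynomials $Q$ of degree at most $m_0$,
$$\mathrm E(H_\delta Q)=0,\qquad\mathrm E\{(1+H_\delta)\mu(s+\delta t)Q\}=\mathrm E\{\mu(s)Q\}.\tag{6}$$
Take a smooth nonzero $\chi\ge0$ supported in $[-1,1]^2$, and set
$$H_\delta=\chi\{Q_1+\mu(s+\delta t)Q_2\},$$
with polynomials $Q_1,Q_2$ of degree at most $m_0$.

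Then (6) is a linear system for their coefficients. Its matrix is the $\chi$-weighted Gram matrix of the monomials and their products with $\mu(s+\delta t)$. This matrix is invertible at $\delta=0$, because $\mu$ is analytic and not rational. The matrix and the right side are smooth in $\delta$, and the right side vanishes at $\delta=0$. For $0\le\delta\le c$ we obtain a smooth solution with
$$|H_\delta|+\|\nabla_{s,t}H_\delta\|\le C\delta,\qquad|\partial_\delta H_\delta|\le C.$$

Draw a Haar orthonormal basis $u,e_1,\dots,e_{p-1}$ and reveal it to the estimator, but not to the rule. Use the prior in (3) with $d=p-1$ and $b=c\eta/\sqrt p$. Put $\Delta=\sum_l\theta_le_l$, $\delta=\|\Delta\|$, and
$$\beta=(0,(u+\Delta)^\top)^\top,\qquad f(z)=1+H_\delta(u^\top z,\Delta^\top z/\delta),$$
with $f=1$ when $\delta=0$. For small $c$, Assumption 1 holds. Let $q(z,y)=f(z)\mu_\beta(z)^y\{1-\mu_\beta(z)\}^{1-y}$. It is Lipschitz in $\theta$ and smooth away from $\theta=0$. By (6), the moments of $q(\cdot,y)\,d\gamma$ up to degree $m_0$ do not depend on $\theta$.

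Fix $\theta\ne0$ and $l$. Choose a $3\times p$ matrix $U$ with orthonormal rows whose span contains $u,\Delta,e_l$, using fixed coordinates in the random basis. Then $U$ is Haar distributed. Both $q(z,y)$ and
$$\partial_{\theta_l}q(z,y)=\nu_y(Uz)$$
are fixed functions of $\xi=Uz$. The functions $\nu_0,\nu_1$ and $f-1$ are orthogonal to the polynomials of degree at most $m_0$. Writing $\psi=\nu_y/q$ for the score of one observation, differentiation gives
$$|\nu_y|+|\psi|\le C(1+\|\xi\|),\qquad1/q\le Ce^{2\|\xi\|}.\tag{7}$$
Let $\Psi_y$ be obtained from $\nu_y$ by Lemma 2.

Let $T$ contain the basis, the transcript of all answers, and the group sums of $W_i=(Z_i,y_i)$. Let $S=\sum_i\psi(W_i)$. We shall prove, uniformly in $\theta$ and $l$, that
$$\mathrm E\{\mathrm E(S\mid T)^2\}\le Ck.\tag{8}$$
Then (3) gives a risk of at least $(p-1)^2/(Ckp+Cp^2/\eta^2)$, which proves the theorem.

**Step 2: conditioning on the transcript.** Each query concerns one observation. Hence the designs producing a given transcript form the product $\mathscr C_1\times\dots\times\mathscr C_N$ of the final cells. Put
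$$\phi_i=\mathbf 1_{\mathscr C_i}/\gamma(\mathscr C_i),\qquad\lambda_i=\int\phi_if\,d\gamma\in[1/2,3/2].$$
Given the basis and the transcript, the $W_i$ are independent with densities $\phi_iq/\lambda_i$. Write $\mathrm E_*$ for this conditional expectation, and put $\bar\psi_i=\mathrm E_*\psi(W_i)$. Norms of random variables below refer to $\mathrm E_*$.

We also use a *reference law*, under which the transcript is generated from standard normal covariates independently of the basis. The true law of the basis and the transcript has density $\prod_i\lambda_i$ with respect to it.

Call a transcript *regular* if all $\gamma(\mathscr C_i)\ge1/M$. Under the reference law, each query produces a cell of measure less than $1/M$ with conditional probability at most $p^{2A}/M$. Thus the transcript is regular except with probability $p^{3A}/M\le N^{-2}$.

**Step 3: replacements which preserve a sum.** Fix a regular transcript. For $i\ne i'$, define
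$$L_{ii'}=\frac{\lambda_{i'}\Psi_{y_i}(UZ_i,UZ_{i'})\,\mathbf 1\{y_{i'}=0\}}{q(Z_i,y_i)\,q(Z_{i'},0)},$$
and consider the errors
$$R_1=\mathrm E_*(L_{ii'}\mid W_i)-\psi(W_i),\quad R_2=\mathrm E_*(L_{ii'}\mid W_{i'}),\quad R_3=\mathrm E_*(L_{ii'}\mid W_i+W_{i'}).$$
Since $P_1\Psi_y=\nu_y$, inequality (5) gives
$$\|R_1\|_1=\frac1{\lambda_i}\sum_y\int\phi_i(z)\Big|\int\{\Psi_y(Uz,Uz')-\nu_y(Uz)\}\phi_{i'}(z')\,d\gamma(z')\Big|d\gamma(z)\le CM\epsilon_{U,m}(\phi_{i'}).$$
In the same way, $P_2\Psi_y=0$ gives $\|R_2\|_1\le CM\epsilon_{U,m}(\phi_i)$.

For $R_3$, use the variables $s=(z+z')/\sqrt2$ and $w=(z-z')/\sqrt2$, and put $\rho_s(w)=\phi_i(z)\phi_{i'}(z')\le M^2$. Since $P_3\Psi_y=0$,
$$\|R_3\|_1=\frac1{\lambda_i}\sum_y\int\Big|\int\Psi_y(Uz,Uz')\rho_s(w)\,d\gamma(w)\Big|d\gamma(s)\le C\Big\{\int\epsilon_{U,m}(\rho_s)^2d\gamma(s)\Big\}^{1/2}.$$
Inequality (5) also gives $|\lambda_i-1|+|\bar\psi_i|\le C\epsilon_{U,m}(\phi_i)$. The functions $\phi_i$ and $\rho_s$ do not depend on $U$. By Lemma 1, each of these five quantities has Haar expectation at most $CM^2p^{-m/4}$.

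By (7), Lemma 2 and Hölder's inequality, $\mathrm E_*|L_{ii'}|^\kappa+\mathrm E_*|\psi(W_i)|^\kappa\le CM^2$. Hence $\|R_a\|_\kappa\le CM$. We can now interpolate:
$$\|R_a\|_2\le\|R_a\|_1^{\vartheta}\|R_a\|_\kappa^{1-\vartheta},\qquad\vartheta=\frac{\kappa-2}{2(\kappa-1)}>0.$$
Let $\mathscr G$ be the event that the transcript is regular and, for all indices and pairs,
$$|\lambda_i-1|\le N^{-3},\qquad|\bar\psi_i|\le N^{-1},\qquad\|R_a\|_2\le N^{-1}\quad(a=1,2,3).$$
The exponent $\vartheta$ does not depend on $m$, and $N,M\le p^{5A}$. For $m$ large in terms of $A$ and $\kappa$, Markov's inequality and a union bound therefore show that $\mathscr G$ has reference probability at least $1-2N^{-2}$.

On $\mathscr G$ we have $\prod_i\lambda_i=1+O(N^{-2})$. So the true and reference laws of the basis and the transcript are within $CN^{-2}$ in total variation. Since $\mathrm ES^4\le CN^2$, the Cauchy–Schwarz inequality shows that the complement of $\mathscr G$ contributes at most $C$ to (8).

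**Step 4: the information in one group.** Work on $\mathscr G$, and consider a group $\mathscr I$ of size $r\ge2$. Let $F$ be a standardized function of $\sum_{\mathscr I}W_i$. Substitute $g_i=F_{ii'}-g_{i'}-D_{ii'}$ in $\mathrm E_*(L_{ii'}g_i)$. Because $F_{ii'}$ depends only on $W_i+W_{i'}$,
$$\mathrm E_*\{\psi(W_i)g_i\}=-\mathrm E_*(L_{ii'}D_{ii'})+\mathrm E_*(R_3F_{ii'}-R_2g_{i'}-R_1g_i)\le\|L_{ii'}\|_2\|D_{ii'}\|_2+\frac3N.$$
Average over $i'\ne i$, sum over $i$, and apply (4):
$$\mathrm E_*\Big\{F\sum_{i\in\mathscr I}\psi(W_i)\Big\}\le\frac{\sqrt2}{r-1}\Big(\sum_{i\ne i'}\|L_{ii'}\|_2^2\Big)^{1/2}+3.$$
Let $J(\mathscr I)$ be the variance under $\mathrm E_*$ of $\mathrm E_*\{\sum_{\mathscr I}\psi(W_i)\mid\sum_{\mathscr I}W_i\}$. Taking the supremum over $F$ gives
$$J(\mathscr I)\le18+\frac8{r(r-1)}\sum_{i\ne i'}\|L_{ii'}\|_2^2.\tag{9}$$
For a singleton, $J(\{i\})\le\|\psi(W_i)\|_2^2$. By conditional independence of the groups, on $\mathscr G$,
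$$\mathrm E_*\{\mathrm E(S\mid T)^2\}=\Big(\sum_i\bar\psi_i\Big)^2+\sum_jJ(\mathscr I_j)\le1+\sum_jJ(\mathscr I_j).\tag{10}$$

**Step 5: averaging over the basis.** Fix a regular transcript. Both $\|L_{ii'}\|_2^2$ and $\|\psi(W_i)\|_2^2$ are at most
$$C\iint\phi_i(z)\phi_{i'}(z')\,\Theta(Uz,Uz')\,d\gamma\,d\gamma,\qquad\Theta=(1+\Psi_0^2+\Psi_1^2)e^{2\|\xi\|+2\|\xi'\|}.\tag{11}$$
Hölder's inequality gives $\|\Theta\|_{\kappa/2}\le C$. We show that (11) has bounded Haar expectation.

Fix a small absolute constant $\varepsilon>0$. The pairs for which the Gram matrix of $z/\sqrt p,z'/\sqrt p$ differs from $I_2$ by more than $\varepsilon$ have normal measure at most $e^{-cp}$. By Hölder's inequality, they contribute at most $CM^2e^{-cp}$ for every $U$.

For the other pairs, recall that a $3\times2$ block $B$ of a Haar orthogonal matrix has density $c_p\det(I_2-B^\top B)^{(p-6)/2}$ on $\|B\|<1$, with $c_p=O(p^3)$ [Eaton, 1989, Chapter 7]. Since $\det(I_2-B^\top B)\le e^{-\|B\|_F^2}$, the vector $(Uz,Uz')$ has Lebesgue density at most
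$$C\exp\{-(1-2\varepsilon)(\|\xi\|^2+\|\xi'\|^2)/2\}.$$
For $\varepsilon$ small in terms of $\kappa$, Hölder's inequality gives $\mathrm E_U\Theta(Uz,Uz')\le C$. The functions $\phi_i,\phi_{i'}$ are densities, so (11) has Haar expectation at most $C$.

The groups are determined by the transcript, and on $\mathscr G$ the true law is at most twice the reference law. Hence (9) and (10) imply (8). ∎

### 5.4 Proof of Corollary 1

Put $r=N/(2p)$, and let $\Phi$ be the standard normal distribution function. We simulate the algorithm by queries. At stage $j$, for $t=1,2,\dots$, ask each unassigned observation whether $\Phi(Z_{ij})\le t/N^4$. Assign those which answer yes to the lower group, and stop when it has $r$ members. Form the upper group by the corresponding sweep from above. At stage $p$, the upper group is simply the remainder.

The unassigned observations share a cell, which is a box. Abort if two observations answer yes for the same $t$, or if this box has measure less than $p^{-2}$. This is a query rule with $A$ replaced by $7A$. Unless it aborts, it returns the groups of Wang et al. [2023].

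For standard normal covariates, a tie has probability at most $pN^2/N^4$. At stage $j$, the $j$th coordinates of the $2r(p-j+1)$ remaining observations are independent standard normal. By Chernoff's bound, with probability $1-o(1)$ each sweep at each stage $j$ removes an interval of normal measure at most $0.8/(p-j+1)$. The box then always has measure at least
$$0.2\prod_{i=2}^p(1-1.6/i)\ge cp^{-1.6}>p^{-2}.$$
Thus the rule aborts with reference probability $o(1)$.

Aborting is determined by the transcript. By Step 3, it also has probability $o(1)$ under the prior used for Theorem 2. The loss is bounded, so the Bayes risk bound with $k=2p$ transfers with an error $o(1)$. ∎

### 5.5 Proofs of Theorems 3 and 4

For $\|b\|,\|\beta\|\le2$, the Paley–Zygmund and Chebyshev inequalities show that
$$\{|x^\top b|\le C,\ |x^\top\beta|\le C,\ |x^\top(b-\beta)|\ge\|b-\beta\|/2\}\tag{12}$$
has normal probability at least $c$. As $\mu'>0$, it follows that $(b-\beta)^\top\{V(b)-V(\beta)\}\ge c\|b-\beta\|^2$. Hence
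$$\|V^-(w)-\beta\|\le C\|w-V(\beta)\|.\tag{13}$$

*Proof of Theorem 3.* We may assume $N\ge p^2/\log p$, since the loss is bounded. The truncations in $a_1$ and $a_2$ act with probability at most $e^{-c\sqrt p}$. We omit their effect on expectations, which is $o(1/N)$.

The function $h(t)-t$ is orthogonal to the polynomials of degree at most 2, and its squared norm is at most $\|h\|_2^2\le\sqrt p/\tau^2$. Apply (5) and Lemma 1 with $d=1$ and $m=2$ to each column of $\mathbf O$. For any $F$ with $|F|\le1$ which does not depend on $\mathbf O$, this gives
$$\mathrm E_{\mathbf O}\Big\|\mathbf O\!\int a_2F\,d\gamma-\int zF\,d\gamma\Big\|^2\le Cp\cdot\frac{\sqrt p}{\tau^2}\cdot p^{-3/2}\|F\|_2^2\le\frac{C\|F\|_2^2}{\log p}.\tag{14}$$

Let $\zeta^2=\eta^2$ for the plain version and $\zeta^2=p^{3/2}(\log p)^3/N$ for the calibrated version. We claim that
$$\mathrm E\|\hat V_s-V_s(\beta)\|^2\le C(K_s^2/N+\zeta^2),\qquad s=1,2,\tag{15}$$
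and that the intercept coordinate of $\hat V_1$ has mean squared error at most $C(p/N+\zeta^2)$.

Each observation contributes to $n\hat V_s$ a vector of norm at most $2K_s$. For $s=1$, its intercept coordinate has second moment at most $4K_1$. The contributions are independent given $\mathbf O$ in the plain version, and given $(\mathbf O,\mathbf Z)$ in the calibrated version. This gives the variance terms.

In the plain version, the bias is $\int a_s(f-1)\mu_\beta\,d\gamma$. Its expected squared norm is at most $C\eta^2$, by Bessel's inequality and (14).

In the calibrated version, the conditional bias is at most the value of (2) at the weights $\omega_i=1/f(Z_i)\le2$. For these weights the summands have mean $V_s(b)$, norm at most $Cp^{3/4}$, and variance at most $C\sqrt p$ in every unit direction. Take a $1/2$-net of directions and an $N^{-2}$-net for $b$, with $\exp(Cp\log p)$ pairs in total. The discretization error in $b$ is negligible because $|\mu_b-\mu_{b'}|\le\|b-b'\|\|x\|$. Bernstein's inequality and a union bound show that the expected square of (2) is at most
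$$C\left\{\frac{p^{3/2}\log p}N+\frac{p^{7/2}(\log p)^2}{N^2}\right\}\le C\zeta^2.$$
This proves the claim.

By (13) and (15), $\mathrm E\|\tilde\beta-\beta\|^2\le C(p^2/N+\zeta^2)$. The function $F=\mu_\beta-\mu_{\tilde\beta}$ is independent of $\mathbf O$, and $\|F\|_2\le\|\tilde\beta-\beta\|$. The non-intercept part of $\hat V-V(\beta)$ equals
$$\mathbf O\{\hat V_2-V_2(\beta)\}+\Big(\mathbf O\!\int a_2F\,d\gamma-\int zF\,d\gamma\Big).$$
Since $K_2^2\le Cp^2/\log p$, inequalities (13)–(15) give $\mathrm E\|\hat\beta-\beta\|^2\le C\{p^2/(N\log p)+\zeta^2\}$. Both assertions follow. ∎

*Proof of Theorem 4.* The lower bounds follow from Theorems 1 and 2. In view of Theorem 3, it remains to attain $Cp/k$ with $k$ singleton groups. This is trivial for $k\le Cp$. Otherwise, let $\hat\beta$ minimize $\|\sum_{i\le k}X_i\{y_i-\mu_b(Z_i)\}\|$ over $\|b\|\le2$.

The sets (12) form a class of VC dimension $O(p)$, and each has probability at least $c$ because $f\ge1/2$. By the Vapnik–Chervonenkis inequality, with probability at least $1-e^{-ck}$ each contains at least $ck$ sample points. On this event, the argument for (13) gives
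$$\|\hat\beta-\beta\|\le\frac Ck\Big\|\sum_{i\le k}X_i\{y_i-\mu_\beta(Z_i)\}\Big\|.$$
The risk is therefore at most $Cp/k+16e^{-ck}\le Cp/k$. ∎

## References

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth, 1982.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87, 1992.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

M. L. Eaton. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

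B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. Javanmard, M. Fahrbach, and V. Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. arXiv:2402.04987, 2024.

O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probability Theory and Related Fields*, 129, 2004.

K. Li and J. Yang. Score-matching representative approach for big data analysis with generalized linear models. *Electronic Journal of Statistics*, 16, 2022.

S. Richardson, I. Stücker, and D. Hémon. Comparison of relative risks obtained in ecological and individual studies: some methodological considerations. *International Journal of Epidemiology*, 16, 1987.

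R. Wang, Y. Ouyang, P. Yu, and W. Xu. A fast and accurate estimator for large scale linear model via data averaging. In *NeurIPS*, 2023.
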